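# LeaseCache: Online Packable Data Caching Below the 2/α Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online data caching in the cloud, where a requested frequent pair of items can be transferred as one package at $\alpha$ times the cost of two separate transfers. Wu et al. gave the competitive ratio $2/\alpha$ for this problem and stated that it is optimal. We propose a deterministic algorithm, *LeaseCache*, with ratio
$$U(\alpha)=\min\Big\{1+\frac1\alpha,\ \frac32+\sqrt{\frac14+\frac1\alpha}\Big\},$$
which is below $2/\alpha$ for every $\alpha<1$. We also prove lower bounds for deterministic algorithms, using systems with many items and servers in which all pairs are frequent. In the worst case over systems, the optimal deterministic ratio is exactly $1+1/\alpha$ for $13/16\le\alpha\le1$, and is $\alpha^{-1/2}+3/2+O(\sqrt\alpha)$ as $\alpha\to0$. For every $\alpha$, LeaseCache is within a factor $7/6$ of this optimum.

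## 1 Introduction

Cloud applications often need two data items together, and sending them in one package is cheaper than sending them separately. A caching policy must then balance storage against transfers without knowing whether the next transfer will be discounted. A package also needs a source that holds both items, so the decisions for different items interact.

Wu et al. [1] formulated the online version of this problem with a discount factor $\alpha\in(0,1]$. Their Theorem 1 states that their algorithm, PackCache, is $2/\alpha$-competitive. Their Theorem 2 states that no deterministic algorithm does better.

In this paper we improve the first statement and thereby disprove the second for all $\alpha<1$. We then give lower bounds to replace it, which takes most of the work. Let $c^*(\alpha)$ be the best deterministic ratio that can be guaranteed for all numbers of items and servers and all choices of frequent pairs. Our contributions are as follows.

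- We give a $U(\alpha)$-competitive algorithm with no additive constant (Theorem 1). The dependence on the discount falls from order $1/\alpha$ to order $1/\sqrt\alpha$.
- We prove that $c^*(\alpha)=U(\alpha)$ for $\alpha\ge13/16$, that $U(\alpha)-c^*(\alpha)=O(\sqrt\alpha)$, and that $U(\alpha)\le\frac76c^*(\alpha)$ for all $\alpha$ (Theorem 2). We do not determine $c^*(\alpha)$ exactly below $13/16$.
- We find the optimal deterministic ratio in two variants. It is $1+1/\alpha$ for $\alpha\ge1/2$ if packages may be sent at any time (Theorem 3). It is $1+1/\sqrt\alpha$ for all $\alpha$ if an origin server stores every item free of charge (Theorem 4).

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and both bounds. Section 5 examines the effect of the discount factor and of the modelling choices, and Section 6 concludes.

## 2 Related Work

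For one item on one server, deciding how long to keep a copy is the ski-rental problem of Karlin et al. [2]. Our lower bounds use its classical adversary, which requests a copy just after it is dropped, as a building block.

For one item on many servers, Wang et al. [3] gave an optimal offline algorithm and a 3-competitive online algorithm. Zuo, Tang and Lee [4] obtained the ratio 2 as a special case of an algorithm with predictions. They also showed that shortening holding periods by a factor $\theta$ keeps the ratio within $1+1/\theta$. One of our two modes uses their retention rule, and we use their way of allocating holding costs to requests. Randomised holding periods were studied in [5], and unequal storage prices in [6]. None of these works considers packages.

With packing, Huang et al. [7] treated the offline problem and Wu et al. [1] the online problem. The lower-bound argument in [1] charges the online algorithm full price for a pair that it could have packed, and it assumes PackCache's expiry time. It therefore does not cover all algorithms. Later, Sarkar et al. [8] extended PackCache to larger bundles. Their model has a persistent cloud copy and disjoint cliques of items that are fetched whole, so their bound concerns a different problem.

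To our knowledge, $2/\alpha$ is the best ratio previously stated for the problem of [1].

## 3 Problem Formulation

### 3.1 Problem Model

There are $k$ items and $m$ fully connected servers $s_1,\dots,s_m$. At time 0 each item has one copy, on $s_1$. At least one copy of each item must exist at all times. A request $\langle s,t,D\rangle$ asks for a set $D$ of one or two items at server $s$ and time $t$. It is served once $s$ holds $D$, which must happen at time $t$.

Some pairs are *frequent*. Our upper bounds allow any rule that determines the frequent pairs from the requests seen so far, including the FP-Tree rule of [1].

Our lower bounds take all pairs to be frequent. They also apply under the FP-Tree rule with any minimum support $\gamma<1/\binom k2$. To see this, first request every pair sufficiently often at $s_1$ at time 0. This costs the optimum nothing and keeps all pairs frequent for any prescribed number of further requests.

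### 3.2 Cost Model

Storing a copy costs $\mu$ per unit time, and deletion is free. A *single transfer* of one item costs $\lambda$ and may be made at any time. To serve a request for a frequent pair, a server holding both items may send them to the requesting server as a *package*, at cost $2\alpha\lambda$. The same rules bind online and offline schedules.

We rescale so that $\lambda=\mu=1$. The arrival of one item at a server is a *delivery*. Every transfer costs at least $\alpha$ per delivery.

### 3.3 Problem Goal

The goal is to minimise the total cost up to the last request. An algorithm is $c$-competitive if $\mathrm{ALG}\le c\cdot\mathrm{OPT}+b$ on all sequences, where $b$ may depend on the system but not on the sequence. Thus $c^*(\alpha)$ is the infimum of the ratios $c$ achievable deterministically for every $k$, $m$ and frequency rule.

We let several requests share a time stamp and reveal them one by one. This does not change the achievable ratios. Delaying the $i$-th request by $1-2^{-i}$ makes the times distinct and adds at most $km$ to the optimum. An algorithm for the delayed sequence can be simulated at no greater cost, by performing instantly whatever it does during each added delay.

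## 4 An Online $U(\alpha)$-Competitive Algorithm

LeaseCache gives each requested copy a *lease* of length $\tau$. It also *pins* one copy of each item $d$, on a server $p[d]$. It has two modes.

- In *roaming mode*, used for $\alpha\ge1/2$, we set $\tau=\alpha$ and the pin follows the latest request.
- In *anchored mode*, used for $\alpha<1/2$, we set $\tau=\alpha\big(\frac12+\sqrt{\frac14+\frac1\alpha}\big)$ and all pins stay on $s_1$. A source for a package is then always available.

**Algorithm 1: LeaseCache**

1. Initially, set $p[d]\leftarrow s_1$ for every $d$, and lease that copy until time $\tau$.
2. On a request $\langle s,t,D\rangle$, let $M\subseteq D$ be the items missing at $s$.
   - If $D$ is a frequent pair, $2\alpha<|M|$, and $p[d]$ holds both items for some $d\in D$, send a package from that server. Otherwise send each $d\in M$ singly from $p[d]$.
   - For each $d\in D$, lease the copy at $s$ until $t+\tau$. In roaming mode, also set $p[d]\leftarrow s$.
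3. Delete a copy as soon as it is neither leased nor pinned.

### 4.1 Competitive Analysis

Fix an offline schedule with storage cost $S$ and transfer cost $T$. An *access* is a request together with one of its items. We add a dummy access to each item at $s_1$ at time 0.

A real access to $d$ at $s$ is *held* if there is a previous access to $d$ at $s$ and the offline schedule has kept the copy since then. Its *gap* $g$ is the time since that access. All other real accesses are *fetched*. Let $f$ be the number of fetched accesses, and put $G=\sum_{\text{held}}\min\{g,\tau\}$. We regard a lease as ending when it is renewed.

**Observation 1.** *Each fetched access needs its own offline delivery, so $f\le T/\alpha$. The offline schedule stores a copy throughout the gap of each held access, so $G\le S$.*

**Observation 2.** *The leases immediately preceding held accesses cost $G$ in total. LeaseCache misses a held access only if $g\ge\tau$, so there are at most $G/\tau$ such misses.*

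**Observation 3.** *In roaming mode the pinned copy has the latest lease. Hence an unleased copy of $d$ exists only when no lease of $d$ is running, and it is then the only copy.*

**Theorem 1.** *For every $\alpha\in(0,1]$ and every request sequence, LeaseCache costs at most $U(\alpha)\cdot\mathrm{OPT}$.*

*Proof.* Charge each lease to the next access to the same item at the same server, if there is one. For each item, this leaves one final lease on each server where it is accessed.

**Case 1: roaming mode.** For each item $d$, set aside the lease of its last access. Its other final leases are as many as the servers other than $s_1$ where $d$ is accessed. Charge one to the first access at each such server, which is a fetched access. Every fetched access now bears at most one lease and one transfer, costing at most $\tau+1$.

Let $Z_d$ consist of the times at which no lease of $d$ runs, together with the times after the last access to $d$. By Observation 3, the unleased storage of $d$ and the lease set aside cost at most $|Z_d|$ together.

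The offline schedule stores $d$ throughout $Z_d$. The first $\min\{g,\tau\}$ time units of each held gap of $d$ lie outside $Z_d$. Hence $G+\sum_d|Z_d|\le S$. With $\tau=\alpha$,
$$\mathrm{ALG}\le\sum_d|Z_d|+\Big(1+\frac1\tau\Big)G+(1+\tau)f\le\Big(1+\frac1\alpha\Big)(S+T).$$

**Case 2: anchored mode.** The copies on $s_1$ cost at most $S$. On every other server, charge each item's final lease to its first access there. The leases outside $s_1$ then cost at most $G+\tau f$.

If the offline schedule uses a package for a request, LeaseCache pays at most $2\alpha$ for that request, which we charge to the package. For any other request it pays at most 1 per missed access. If such an access is fetched, its offline delivery was a single transfer, because a package containing $d$ reaches $s$ only to serve a request for $d$ at $s$. We charge the miss to that transfer. By Observation 2, all transfers together cost at most $T+G/\tau$. Therefore
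$$\mathrm{ALG}\le S+\Big(1+\frac1\tau\Big)S+\Big(1+\frac\tau\alpha\Big)T.\tag{1}$$
Our choice of $\tau$ gives $2+1/\tau=1+\tau/\alpha=\frac32+\sqrt{\frac14+\frac1\alpha}$.

The two bounds both equal 3 at $\alpha=1/2$, and each mode is used where its bound is the smaller. ∎

The next theorem shows that little or nothing more can be gained.

**Theorem 2.** *The optimal deterministic ratio, in the worst case over systems, satisfies:*

1. *$c^*(\alpha)=1+1/\alpha$ for $13/16\le\alpha\le1$;*
2. *$-\frac94\sqrt\alpha\le c^*(\alpha)-\alpha^{-1/2}-\frac32\le\frac18\sqrt\alpha$ for $\alpha\le1/2$;*
3. *$U(\alpha)\le\frac76c^*(\alpha)$ for all $\alpha\in(0,1]$.*

We deduce it from the following proposition, which is proved in Section 4.2.

**Proposition 1.** *Let $N\ge4$ be an integer, $0<V\le1$, $c=1+1/V$ and $0\le\kappa\le\min\{V,N(1-\alpha)\}$. Assume that $\kappa\le1/\sqrt2$, or that $N=4$ and $\kappa\le3/4$. If*
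$$c\le N-1\qquad\text{and}\qquad V(NV+\kappa)\ge N\alpha,\tag{2}$$
*then $c^*(\alpha)\ge c$.*

*Proof of Theorem 2.* The upper bounds on $c^*$ follow from Theorem 1. Write $w=\alpha^{-1/2}$, so that $U\le w+\frac32+\frac1{8w}$.

**Part 1.** Take $N=4$, $V=\alpha$ and $\kappa=4(1-\alpha)\le3/4$.

**Part 2.** Take $N=\lceil w\rceil+3$ and $V=\kappa=\sqrt{\alpha N/(N+1)}$. Then $c=1+w\sqrt{1+1/N}\le w+\frac32\le N-1$. Since $\sqrt{1+1/N}\ge1+1/(2N+1)$,
$$c^*\ge1+w+\frac{w}{2w+9}\ge w+\frac32-\frac9{4w}.\tag{3}$$

**Part 3.** By Part 1 we may assume $\alpha\le13/16$. Take $N=4$.

- If $\alpha\ge2/3$, take $V=13/16$ and $\kappa=3/4$. Then $c^*\ge29/13$, while $U\le5/2$.
- If $5/16\le\alpha\le2/3$, take $V=\kappa=\sqrt{4\alpha/5}$, so that $c=1+\sqrt5\,w/2$. As a function of $w$, the quantity $7c-6U$ decreases up to $w=\sqrt2$ and increases afterwards. Its minimum is $\frac72\sqrt{10}-11>0$.
- If $\alpha\le5/16$, the choice $V=\kappa=1/2$ gives $c^*\ge3$. The first inequality in (3) gives $U-c^*\le\frac12+\frac1{8w}-\frac w{2w+9}\le\frac12$. ∎

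### 4.2 The Lower Bound Construction

The adversary requests pairs that the offline schedule holds together but the online algorithm does not. Two difficulties arise. Earlier requests create common locations for items, which we avoid by regrouping the items continually. Also, the algorithm could guess the offline source and restore its own copies there. We prevent this by keeping two possible sources and choosing between them afterwards.

Fix the parameters of Proposition 1 and a small $\varepsilon>0$. We choose a multiple $H$ of $\varepsilon$ and integers $q$, $k$, $m$, in this order, each sufficiently large. The notation $O_*(\cdot)$ hides constants that may depend on $N,V,\varepsilon,H$ but not on $q,k,m$. All pairs are frequent. Fix any deterministic algorithm.

**Ticks and rent.** Requests arrive only at multiples of $\varepsilon$, called *ticks*. At each tick the adversary takes a *snapshot* of the algorithm's copies and then issues a *burst* of requests. A *slot* runs from one snapshot to the next.

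Define $\mathrm{ALG}'$ by replacing the storage cost with a *rent* of $\varepsilon$ for each copy and each slot in which that copy is present at some moment. This adds at most $2\varepsilon$ for each delivery or initial copy, so
$$\mathrm{ALG}'\le(1+2\varepsilon/\alpha)\,\mathrm{ALG}+2\varepsilon k.\tag{4}$$
A copy that is requested at time $t$ and first missing from a later snapshot at time $t+y$ has paid rent $y$.

**Epochs and pools.** The sequence consists of *epochs* of length $H$. At each tick the adversary selects $N^2$ disjoint *pools* of $q$ servers each. These servers differ from $s_1$, are empty in the snapshot, and have not been selected before in the epoch. At the first tick, every item is requested singly at one server in each of $N+1$ pools.

**Phases.** Each item $a$ passes through its own sequence of *phases*. A phase opens with a burst that requests $a$ at $N+1$ servers, called its *candidates*. A candidate *dies* at the first later snapshot that shows no copy of $a$ there. Ties between deaths are ordered arbitrarily.

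The phase closes at the third death. The second and third candidates to die are its *twins*.

Each of the other $N-1$ candidates is *chased*, possibly beyond the end of the phase. Whenever a snapshot shows $a$ missing there, let $y$ be the time since the last request for $a$ there. If $y<V$, request $a$ there singly. Otherwise end the chase.

**Blocks.** Consider the items whose phases close at a given tick. Two of them with the same twins $\{h,h'\}$ *conflict* if there is a server $u\notin\{h,h'\}$ such that:

- one of them was requested at $u$ earlier in the epoch; and
- the other was also requested at $u$ earlier in the epoch, or is on $u$ in the snapshot.

A *block* is a set of $2N$ such items with the same twins and no conflicts. The adversary takes a maximal family of disjoint blocks. For each block, it does the following.

1. Split the block into two halves of size $N$. Request each of the $N^2$ pairs with one item in each half, using a different pool for each pair.
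2. For each twin, count the items of the block that the algorithm has delivered there since it died for them. Call the twin with the smaller count the *base*, breaking ties arbitrarily.
3. Request every item of the block singly at the base.

A closing item in no block is *left over*. It is requested singly in $N$ different pools and at one twin, its base. In both cases, the base and the item's $N$ new servers are the candidates of its next phase.

**The offline schedule.** During each phase, the offline schedule keeps the item on that phase's base. If the phase is unfinished when the epoch ends, it uses any candidate. It serves the pair requests by packages from the base. It keeps a chased copy during every interval that ends in a repeated request. All remaining misses are served by single transfers, and no other copies are kept. When the epoch ends, it returns every item to $s_1$.

Its cost $\mathrm{OFF}$ in an epoch is at most $C'k$, where $C'$ depends only on $N,\varepsilon,H$. Put $C=cC'/\varepsilon$. If a snapshot shows more than $Ck$ copies, the adversary issues no burst and *aborts* the epoch at the end of that slot. The rent of that slot alone exceeds $c\cdot\mathrm{OFF}$. Otherwise the pools can be selected, provided $m>Ck+N^2qH/\varepsilon$.

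It remains to choose a server within each pool.

**Lemma 1.** *The servers can be chosen so that only $O_*(k/\sqrt q)$ items are left over at each tick.*

*Proof.* For a set $J$ of at most three servers selected in the epoch, let $n(J)$ count the items requested so far in the epoch at every server of $J$. Thus $n(\emptyset)=k$. We maintain
$$n(J)\le kq^{-|J|}+|J|k^{2/3}.\tag{5}$$

At a tick, assign each request destined for a pool to an independent, uniformly random server of that pool. Split $J$ into its previously selected part $J_0$ and its newly selected part $J_1$. If $J_1=\emptyset$, then $n(J)$ does not change.

Otherwise its new value has mean at most $n(J_0)q^{-|J_1|}$, because an item has at most one request in each pool. Its variance is at most $2Nk$, because only items in the same block share random choices. By Chebyshev's inequality, it exceeds its mean by more than $k^{2/3}$ with probability at most $2Nk^{-1/3}$. The number of sets $J$ is bounded independently of $k$. So for large $k$ some assignment preserves (5), and the adversary uses it. In particular, for large $k$, any three servers have at most $2k/q^3$ requested items in common.

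At any tick there are $O_*(k)$ pairs $(a,u)$ such that $a$ has been requested at $u$ in the epoch or is on $u$ in the snapshot. Each accounts for at most $2k/q^3$ conflicts, since the other item was requested at $u$ and at both twins of $a$. Hence there are $e=O_*(k^2/q^3)$ conflicts.

Suppose $\ell>0$ items are left over. By Turán's theorem, at least $\ell^2/(\ell+2e)$ of them are pairwise free of conflicts. By maximality, such a set has fewer than $2N$ items for each of the $O_*(q^2)$ possible pairs of twins. Thus $\ell^2=O_*(q^2k+k^2/q)$, which is $O_*(k^2/q)$ for $k\ge q^3$. ∎

We next show that the algorithm must pay for its packages indirectly. An item of a block is *foreign* at $u$ if it has not been requested at $u$ in the epoch, up to and including the closing burst. Deliveries of foreign items are necessarily single transfers. The *closing cost* of a block consists of:

- **(a)** the deliveries for its pair requests;
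- **(b)** the deliveries of its items to the twins, from their deaths to the end of the closing burst;
- **(c)** for each of its items, at servers where that item is foreign, the rent during its phase and the deliveries from the end of its opening burst to the end of the closing burst.

**Lemma 2.** *Let $x_a$ be the length of the closing phase of item $a$. The closing cost of a block $B$ is at least*
$$\sum_{a\in B}\big(N\alpha+1+\min\{x_a,\kappa\}\big).$$

*Proof.* Suppose that $P$ of the pair requests are served by packages. Their destinations were empty in the snapshot and $\kappa/N\le1-\alpha$. So part (a) costs at least
$$2\alpha N^2+2(1-\alpha)(N^2-P)\ge2N(N\alpha+\kappa)-\frac{2\kappa}NP.$$
Let $R$ be the larger count in step 2. All $2N$ items are delivered singly to the base, so part (b) costs at least $2N+R$.

Let $B_0$ be the set of items of $B$ that have a foreign copy in the closing snapshot. Such a copy was either delivered after the opening burst or present in every slot of the phase. Let $\rho_u$ be the number of items of $B$ that are foreign at $u$ and are delivered to $u$ in the closing burst. Then part (c) costs at least $\sum_{a\in B_0}\min\{x_a,1\}+\sum_u\rho_u$.

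Since $\kappa\le1$, adding the three bounds proves the lemma once we show
$$\frac{2\kappa}NP\le R+\sum_u\rho_u+\kappa|B_0|.\tag{6}$$
Give each package weight $2\kappa/N$ and classify the packages by their source $u$. The requested pairs form a bipartite graph, so any $j$ items contain at most $j^2/4$ of them.

**Case 1: $u$ is a twin.** The two twins together send at most $\min\{N^2,R^2/2\}\le NR/\sqrt2$ packages. Their weight is at most $R$ if $\kappa\le1/\sqrt2$. If $N=4$ and $\kappa\le3/4$, their weight is at most $3R^2/16\le R$ for $R\le5$, and at most $6\le R$ otherwise.

**Case 2: $u$ is the destination of one of the block's pair requests.** This server was empty in the snapshot, and only the two items of that pair are not foreign there. It does not send that pair to itself. Since $\rho_u\le2N-2$, it sends at most
$$(\rho_u+2)^2/4-1\le\rho_u(N+1)/2$$
packages. Their weight is at most $\kappa\rho_u(N+1)/N\le\rho_u$.

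**Case 3: $u$ is not a twin, and some item of $B$ was requested at $u$ at an earlier tick of the epoch.** As $B$ has no conflicts, its other items are foreign at $u$ and absent from $u$ in the snapshot. Since $\rho_u\le2N-1$, the server sends at most $\lfloor(\rho_u+1)^2/4\rfloor\le\rho_u(N+1)/2$ packages. Their weight is again at most $\rho_u$.

**Case 4: all items of $B$ are foreign at $u$.** Split the weight of each package equally between its two items. Each item lies in $N$ requested pairs, so it receives at most $\kappa$ over all servers in this case. Items of $B_0$ are covered by the term $\kappa|B_0|$. Any other item that receives weight was delivered to one of these servers during the burst, and so contributes $1\ge\kappa$ to its $\rho_u$.

The cases are disjoint and exhaustive, which proves (6). ∎

*Proof of Proposition 1.* Consider an epoch that is not aborted. We allocate costs to chases and phases. The *surplus* of each is its share of $\mathrm{ALG}'$ minus $c$ times its share of $\mathrm{OFF}$.

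**Chases.** Suppose a chased copy is found missing at successive ages $y_1,\dots,y_j$, each measured from the preceding request. Then $y_i<V$ for $i<j$, and $y_j\ge V$. If the epoch ends first, define $y_j$ by adding a fictitious $V$ to the last age, and credit the algorithm with this extra rent for now.

Each repeated request costs the algorithm a single transfer. The surplus of the chase is therefore at least
$$\sum_{i<j}(y_i+1-cy_i)+y_j=\sum_{i<j}\Big(1-\frac{y_i}V\Big)+y_j\ge V+|y_1-V|,\tag{7}$$
where the last step uses $V\le1$.

**Completed phases.** Let the first three deaths occur at ages $x_1\le x_2\le x$. We allocate the following to the phase.

- The chase of the first candidate to die, with surplus at least $V+|x_1-V|$.
- The rent $x_2+x$ of the twins before their deaths.
- The other $N-2$ chases, each with surplus at least $\max\{x,V\}$.
- A share $N\alpha+1+\min\{x,\kappa\}$ of the closing cost, by Lemma 2. A leftover item instead pays $N+1$ for its closing requests, which is at least as much.

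No cost is allocated twice. A chased server never becomes a candidate for the same item again. Part (c) of the closing cost concerns only servers where the item has not yet been requested, and covers disjoint periods for different phases.

Apart from the chases, the offline cost of the phase is $x+N\alpha$, plus at most $N$ for a leftover item. Set this last term aside. Since $V+|x_1-V|+x_2\ge2V$, the surplus is at least
$$\varphi(x)=2V+(N-2)\max\{x,V\}+\min\{x,\kappa\}+1-\frac{x+N\alpha}V.$$
On $[0,V]$ the slope of $\varphi$ is at most $1-1/V\le0$. On $[V,\infty)$ it is $N-1-c\ge0$. By (2),
$$\varphi(x)\ge\varphi(V)=NV+\kappa-N\alpha/V\ge0.$$

**Unfinished phases.** In an unfinished phase of length $x$, at least $N-1$ candidates are still alive. Their rent is at least $(N-1)x\ge cx$. The chase of a first dead candidate has nonnegative surplus by (7). So this phase also has nonnegative surplus.

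**Remaining terms.** Every item is stored throughout the epoch, so $\mathrm{ALG}'\ge kH$. Three terms remain.

- *Fictitious rent.* A cut-off chase whose phase opened at least $\sqrt H$ before the end has paid real rent at least $\sqrt H$. There are at most $\mathrm{ALG}'/\sqrt H$ of these. There are $O(Nk\sqrt H/\varepsilon)$ later chases. The fictitious rent is thus $O\big(N/(\varepsilon\sqrt H)\big)\cdot\mathrm{ALG}'$.
- *The first burst and the return to $s_1$.* These cost the offline schedule at most $(N+2)k$.
- *Leftover items.* By Lemma 1, these cost it an extra $O_*(k/\sqrt q)$.

Taking $H$ and then $q$ large gives $c\cdot\mathrm{OFF}\le(1+\varepsilon)\mathrm{ALG}'$ in the epoch. Aborted epochs satisfy this too.

Run arbitrarily many epochs and finish with one request at $s_1$. By (4),
$$c\cdot\mathrm{OPT}\le(1+\varepsilon)\big((1+2\varepsilon/\alpha)\mathrm{ALG}+2\varepsilon k\big).$$
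Here $k$ and $m$ are fixed while $\mathrm{ALG}$ grows without bound, so no additive constant helps. Letting $\varepsilon\to0$ gives $c^*(\alpha)\ge c$. ∎

### 4.3 Complexity Analysis

All leases have the same length, so they expire in the order in which they were last renewed. A doubly linked list, indexed by item and server, maintains this order. Apart from the frequency test, LeaseCache uses $O(km)$ space and $O(1)$ amortised time per request after initialisation.

## 5 Performance Studies

This section compares proved worst-case guarantees. We report no experiments.

### 5.1 Impact of the Discount Factor

The lower bounds in the table come from Proposition 1. For $\alpha=0.8$ we use $N=4$, $V=0.806$ and $\kappa=3/4$. The last four rows use $V=\kappa=\sqrt{\alpha N/(N+1)}$ with $N=4,4,6,13$. Entries are rounded to two decimals.

| $\alpha$ | Ratio $2/\alpha$ in [1] | LeaseCache | Lower bound |
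|---|---|---|---|
| 0.9 | 2.22 | 2.11 | 2.11 |
| 0.8 | 2.50 | 2.25 | 2.24 |
| 0.6 | 3.33 | 2.67 | 2.44 |
| 0.5 | 4.00 | 3.00 | 2.58 |
| 0.1 | 20.00 | 4.70 | 4.42 |
| 0.01 | 200.00 | 11.51 | 11.38 |

### 5.2 Impact of Unrestricted Packing

Wu et al. remark that their offline counterpart may use a package to serve a single-item request. We therefore consider *unrestricted packing*, where any schedule may send a frequent pair as a package at any time, from a server holding both items. The next theorem covers the whole range in which a package costs at least as much as one item.

**Theorem 3.** *With unrestricted packing and $1/2\le\alpha\le1$, the optimal deterministic ratio in the worst case over systems is $1+1/\alpha$.*

*Proof.* Case 1 of Theorem 1 uses only that offline transfers cost at least $\alpha$ per delivery. This gives the upper bound.

For the lower bound, let $c=1+1/\alpha$ and let all pairs be frequent. Use ticks and rent as before, with $\alpha/\varepsilon$ an integer and $k\ge2+2/\varepsilon$. On each server other than $s_1$, run consecutive rounds.

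A round opens with single requests for two distinct items, one after the other. Each is chosen to be missing at that moment, if possible. At every later tick, examine the two items in turn. Stop following an item if its last request is $\alpha$ old. Otherwise, request it again if it is missing at that moment. When neither item is being followed, the next round opens at the same tick.

Each request for a missing item forces its own transfer, of cost at least $\min\{1,2\alpha\}=1$. If no missing item is available at an opening, the other $k-2$ items are present, and their rent of at least 2 covers both opening requests.

The offline schedule keeps all items on $s_1$. It sends one package per round and keeps each of the two copies until its last request in the round. A repeated request after a gap $y<\alpha$ has surplus at least $y+1-cy\ge0$. The rest of a completed round has surplus at least $2+2\alpha-2\alpha c=0$. An unfinished round loses at most 2.

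End the sequence with a request at $s_1$ at a tick $t$. The offline copies on $s_1$ cost $kt$, while $\mathrm{ALG}'\ge(m-1)t$. Hence
$$c\cdot\mathrm{OPT}\le\Big(1+\frac{ck}{m-1}\Big)\mathrm{ALG}'+2m.$$
Apply (4), and let $t\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. ∎

### 5.3 Impact of a Free Origin Server

We return to the packing rule of Section 3.2. Suppose now that $s_1$ is a *free origin*, which stores all items permanently at no charge.

**Theorem 4.** *With a free origin, the optimal deterministic ratio in the worst case over systems is $1+1/\sqrt\alpha$ for every $\alpha\in(0,1]$. The lower bound needs only one frequent pair and one server besides the origin.*

*Proof.* Use anchored mode with $\tau=\sqrt\alpha$. The first term of (1) disappears, which gives the upper bound.

For the lower bound, let $V=\sqrt\alpha$ and $c=1+1/V$. In each round, request the pair at the second server and chase both copies as in Section 4.2. Start the next round as soon as both chases have ended.

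Each item is missing initially and at the end of each chase. So the algorithm pays at least $2\alpha$ for the deliveries that open a round, and the offline schedule pays exactly $2\alpha$. By (7), a completed round has surplus at least $2\alpha+2V-2\alpha c=0$. An unfinished round loses at most $2V$.

End the sequence with a request at $s_1$ at a tick $t$. Then $c\cdot\mathrm{OPT}\le\mathrm{ALG}'+2$ and $\mathrm{ALG}'\ge t$. Apply (4), and let $t\to\infty$ and then $\varepsilon\to0$. ∎

## 6 Conclusion

We showed that online packable caching has a deterministic competitive ratio below $2/\alpha$ whenever packing gives a discount. In the worst case over systems, LeaseCache is optimal among deterministic algorithms for $\alpha\ge13/16$. It is optimal up to a vanishing additive term as $\alpha\to0$, and within a factor $7/6$ for every $\alpha$. The exact ratio for $\alpha<13/16$ remains open, as does the ratio for a fixed small number of items.
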